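\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\begin{center}
\large
{\bf PELLET'S THEOREM AND HIGHER POWERS OF THE COMPANION MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Melman applied the matrix version of Pellet's theorem to the repartitioned square of a block companion matrix. We ask whether higher powers eventually find every gap between the moduli of the first $km$ eigenvalues of a monic $m\times m$ matrix polynomial and those of the others. We allow any subordinate norm, and we adjoin zero or infinite eigenvalues when the repartitioning requires it. The answer is negative, and it is governed by a number $\kappa$ obtained from a spectral projector. All high powers succeed if $\kappa<1/4$, at most finitely many if $\kappa>1/4$, and none if $\kappa\geq1$. For scalar polynomials with $k$ zeros in $0<|z|\le r$ and the other $\ell$ in $|z|\geq R$, we identify the worst case for the classical Pellet theorem. We show that this theorem applies whenever $R/r\geq ck\ell$, with the best possible constant $c=6.957\dots$. With a suitable norm, $c=6$ suffices for the square, and the best constant tends to $1/\ln(5/4)=4.481\dots$ as the power grows.
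\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 12D10, 15A18, 30C15
\end{abstract}

\section{Introduction}

A polynomial eigenvalue problem asks for the zeros of $\det P$, where $P$ is a matrix polynomial. In this work $P$ is monic:
\[
P(z)=Iz^n+A_{n-1}z^{n-1}+\dots+A_0,\qquad A_j\in\CC^{m\times m}.
\]
Before computing its $nm$ eigenvalues, it helps to know circles that divide them into groups, for instance to start an iterative method (\cite{BNS}). Pellet's theorem (\cite[Th.~(28,1)]{Marden}) finds such circles from the sizes of the coefficients. Its matrix version was proved in \cite{BNS} for the spectral norm and in \cite{Melman} for all subordinate norms. We use it in the following form.

\begin{theorem}\label{pellet}
{\bf (Generalized Pellet theorem, \cite{BNS}, \cite{Melman}.)}
Let $B(w)=\sum_jB_jw^j$ be an $N\times N$ matrix polynomial with $B_d$ nonsingular. If, for some subordinate norm and some $x>0$,
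\begin{equation}\label{pineq}
\sum_{j\neq d}\|B_j\|x^j<\|B_d^{-1}\|^{-1}x^d ,
\end{equation}
then $\det B$ has exactly $dN$ zeros in $|w|<x$ and none on $|w|=x$.
\end{theorem}

This theorem misses many gaps. Melman \cite{Melman} observed that, for even $n$, the square of the block companion matrix of $P$ is again a block companion matrix, with blocks twice as large, and he applied Theorem~\ref{pellet} to the corresponding polynomial. In his experiments, the original theorem and this variation each found gaps that the other missed. He pointed out the lack of any result predicting the success of either, and mentioned that higher powers could also be used. His later work added similarity transformations of the square \cite{MelmanLike}, polynomial multipliers \cite{MelmanMult}, and other companion forms \cite{MelmanForms}.

Taking powers widens gaps. This is why Graeffe's root squaring, followed by Pellet's theorem, eventually finds every gap of a scalar polynomial (\cite{BSSY}). Likewise, norms of high powers of the companion matrix recover the largest modulus of a zero (\cite{HMS}). It is therefore natural to ask: \emph{does Melman's variation, with a sufficiently high power and the best possible norm, find every gap?}

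Our first goal is to answer this question. Throughout, the eigenvalues $\lambda_i$ of $P$ are ordered by increasing modulus, $1\le k\le n-1$, $\ell=n-k$, and we assume that
\[
r=|\lambda_{km}|<|\lambda_{km+1}|=R .
\]
Let $\Pi$ be the spectral projector of the block companion matrix belonging to $\lambda_1,\dots,\lambda_{km}$, let $\Pi_{11}$ be its leading $km\times km$ block, and put
\[
\kappa=\kappa(P)=\rho\left(I-\Pi_{11}^{-1}\right).
\]
Here $\rho$ is the spectral radius, and $\kappa=\infty$ if $\Pi_{11}$ is singular. To the $q$th power we attach a matrix polynomial $Q_q$, adjoining zero eigenvalues if $q$ does not divide $k$ and infinite ones if it does not divide $\ell$. Let $\pi_q$ be the infimum of the ratio of the left-hand side of (\ref{pineq}) to the right-hand side for $Q_q$, over all radii, subordinate norms, and constant nonsingular multipliers. The $q$th power detects the gap when $\pi_q<1$. We prove that
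\[
\lim_{q\to\infty}\pi_q=2\sqrt\kappa\quad\text{if }\kappa<\infty,
\qquad\qquad
\pi_q\geq\frac{2\sqrt\kappa}{1+\kappa}\quad\text{for all $q$ if }\kappa\le1,
\]
and that $\pi_q\geq1$ for all $q$ if $\kappa\geq1$. Thus high powers succeed if $\kappa<1/4$ and fail if $\kappa>1/4$. Even for scalar polynomials, there are arbitrarily wide gaps that no power detects. We also show that a different arrangement of the same power removes the obstruction whenever $\kappa$ is finite.

Our second goal is to determine how wide a gap must be for success to be certain. Let $p$ be a scalar polynomial with $p(0)\ne0$, with zeros $\alpha_1,\dots,\alpha_k$ inside the gap and $\beta_1,\dots,\beta_\ell$ outside it, and set
\[
S=\sum_{i,j}\left|\alpha_i/\beta_j\right|\le k\ell\, r/R .
\]
We obtain the following sufficient conditions for $\pi_q<1$.
\begin{center}
\begin{tabular}{l|l|l|l}
power & condition & implied by & constant\\ \hline
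$q=1$ (classical theorem) & $S\le0.1437\dots$ & $R/r\geq(6.957\dots)\,k\ell$ & best possible\\
every $q\geq2$ & $S\le1/6$ & $R/r\geq6\,k\ell$ & \\
every $q\geq3$ & $S\le1/5$ & $R/r\geq5\,k\ell$ & \\
all large $q$ & $S<\ln(5/4)$ & $R/r>(4.481\dots)\,k\ell$ & best possible
\end{tabular}
\end{center}
In particular, squaring strictly improves the worst-case constant. The closest earlier result that we know of is \cite[Theorem 2]{BSSXY}, a refinement of \cite[Theorem 2]{BSSY}, by which the classical theorem applies if $R/r>84k^2\ell^2$. The order $k\ell$ can be reached by an elementary estimate, which we include for comparison. Our contribution for $q=1$ is the exact constant, and the fact that $(z-r)^k(z+R)^\ell$ is the worst case for each choice of $k,\ell,r,R$.

These results describe what the method can achieve, and they are not cheap tests: $\kappa$ and the norms we construct depend on spectral information. The negative results hold for all subordinate norms, including the usual ones. We do not determine the best constant for any fixed $q\geq2$.

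Section 2 defines the polynomials $Q_q$ and relates them to a recurrence. Section 3 treats matrix polynomials, and Section 4 establishes the table.

\section{Preliminaries}

Matrices act on row vectors. This does not change the class of subordinate norms, since the norm induced on rows by a vector norm is the one induced on columns by its dual. We set $A_n=I$, and $A_j=0$ for $j<0$ and $j>n$. The block companion matrix of $P$ is
\[
C=\begin{pmatrix}0&&&-A_0\\ I&&&-A_1\\ &\ddots&&\vdots\\ &&I&-A_{n-1}\end{pmatrix}.
\]
For vectors $y_i\in\CC^m$, it maps $(y_{i-k},\dots,y_{i+\ell-1})$ to $(y_{i-k+1},\dots,y_{i+\ell})$ precisely when
\begin{equation}
y_{i-k}A_0+\dots+y_iA_k+\dots+y_{i+\ell}A_n=0. \tag{$E_i$}
\end{equation}
For an integer $q\geq1$, let $d=\lceil k/q\rceil$ and define
\[
T_j=\left(A_{k+jq+a-b}\right)_{a,b=1}^q,\qquad Q_q(w)=\sum_jT_jw^{j+d}.
\]
The $qm\times qm$ matrix $T_j$ vanishes unless $-d\le j\le\lceil\ell/q\rceil$, and $Q_1=P$. In terms of the blocks $Y_h=(y_{hq+1},\dots,y_{hq+q})$, the equations $(E_{hq+1}),\dots,(E_{hq+q})$ become
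\begin{equation}\label{block}
\sum_jY_{h+j}T_j=0 .
\end{equation}
This regrouping of a banded Toeplitz system is standard (see, e.g., \cite{BLM}). The following lemma identifies it with the repartitioned power of the companion matrix.

\begin{lemma}\label{power}
We have $\det Q_q(w)=\pm w^{(qd-k)m}\prod_i(w-\lambda_i^q)$. If $q$ divides $\ell$, then $Q_qT_{\ell/q}^{-1}$ is monic, and its block companion matrix is the $q$th power of that of $z^{qd-k}P(z)$.
\end{lemma}
\prf
Comparing blocks gives
\[
(zI,\dots,z^qI)\,Q_q(z^q)=z^{qd-k}P(z)\,(zI,\dots,z^qI).
\]
Replace $z$ by $\omega z$ for each $q$th root of unity $\omega$, stack these $q$ identities, and take determinants. The block Vandermonde determinant cancels for $z\neq0$, which proves the first claim. If $q$ divides $\ell$, then $T_{\ell/q}$ is unit upper triangular. Any vector $(y_{1-qd},\dots,y_\ell)$ is continued uniquely by $(E_1),(E_2),\dots$, and by (\ref{block}) both matrices in the second claim send it to $(y_{q+1-qd},\dots,y_{q+\ell})$. \qed

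For $q=2$ and even $k$ and $\ell$, the monic polynomial in the lemma is the one in \cite[Theorem 4.1]{Melman}. If $q$ does not divide $\ell$, then $Q_q$ also has infinite eigenvalues, which Theorem~\ref{pellet} permits.

If $T_0$ is nonsingular, we put $F_j=-T_jT_0^{-1}$ and
\[
\pi_q(x)=\inf_{\|\cdot\|}\ \sum_{j\neq0}\|F_j\|x^{jq},\qquad \pi_q=\inf_{x>0}\pi_q(x),
\]
where the first infimum is over all subordinate norms. If $T_0$ is singular, both quantities are $\infty$. Then $\pi_q(x)<1$ if and only if (\ref{pineq}) holds at the point $x^q$, in some subordinate norm, for some polynomial $X_1Q_qX_2$ with constant nonsingular $X_1,X_2$. For one direction, take $X_1=I$ and $X_2=T_0^{-1}$. For the other, note that
\[
\|X_1T_jX_2\|\,\|(X_1T_0X_2)^{-1}\|\geq\|X_1F_jX_1^{-1}\|
\]
and that $F\mapsto\|X_1FX_1^{-1}\|$ is a subordinate norm. By Theorem~\ref{pellet} and Lemma~\ref{power}, $\pi_q(x)<1$ implies $r<x<R$. We say that \emph{the $q$th power detects the gap} if $\pi_q<1$.

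We will often \emph{scale by $x$}, that is, replace $P(z)$ by $x^{-n}P(xz)$. This replaces $F_j$ by $x^{jq}\Delta_qF_j\Delta_q^{-1}$ and $C$ by $x^{-1}\Delta_nC\Delta_n^{-1}$, where $\Delta_i=\operatorname{diag}(xI,\dots,x^iI)$. It leaves $\pi_q$ and $\kappa$ unchanged, and the old $\pi_q(x)$ is the new $\pi_q(1)$.

The \emph{state} of a sequence $y$ is the pair $(\xi,\eta)$, where $\xi=(y_{1-k},\dots,y_0)$ and $\eta=(y_1,\dots,y_\ell)$. A state in the row space of $\Pi$ generates, under $C$, a \emph{forward solution} $(y_i)_{i\geq1-k}$, which satisfies $(E_i)$ for $i\geq1$. The restriction of $C$ to the row space of $I-\Pi$ is invertible. A state in that space generates, under the inverse, a \emph{backward solution} $(y_i)_{i\le\ell}$, which satisfies $(E_i)$ for $i\le0$. If $r<1<R$, solutions of both kinds decay exponentially.

\begin{lemma}\label{bvp}
Let $\Pi_{11}$ be nonsingular. Then each $\xi$ belongs to exactly one forward solution, written $y_i=\xi G_i$ $(i\geq1)$, and each $\eta$ to exactly one backward solution, written $y_{1-i}=\eta H_i$ $(i\geq1)$. For $q\geq0$, set
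\[
U_q=(G_{q+1},\dots,G_{q+\ell}),\qquad V_q=(H_{q+k},\dots,H_{q+1}).
\]
{\bf (a)} $\Pi_{11}^{-1}=I-U_0V_0$, so that $\kappa=\rho(U_0V_0)$.
\newline{\bf (b)} Let $q\geq1$ and let $I-U_qV_q$ be nonsingular. Then $T_0$ is nonsingular, and the unique solution of $(E_1),\dots,(E_q)$ with the boundary values $(y_{1-k},\dots,y_0)=f$ and $(y_{q+1},\dots,y_{q+\ell})=g$ is
\begin{equation}\label{sol}
y_i=\xi G_i+\eta H_{q+1-i}\quad(1\le i\le q),\qquad\text{where}\quad \xi+\eta V_q=f,\quad \xi U_q+\eta=g .
\end{equation}
\end{lemma}
\prf
The row space of $\Pi$ has dimension $km$, so it is spanned by the first $km$ rows and consists of the vectors $(\xi,\xi U_0)$. The row space of $I-\Pi$ is the left kernel of $\Pi$. It has dimension $\ell m$ and contains no nonzero vector $(\xi,0)$, so it consists of the vectors $(\eta V_0,\eta)$. In the decomposition $(\xi,0)=(\xi',\xi'U_0)+(\eta V_0,\eta)$ we have $\xi'=\xi\Pi_{11}$ and $\eta=-\xi'U_0$. Hence $\xi=\xi\Pi_{11}(I-U_0V_0)$ for all $\xi$, which is (a).

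The sum of a forward solution and a backward solution shifted $q$ places to the right satisfies $(E_1),\dots,(E_q)$. It has the boundary values given in (\ref{sol}), and these can be prescribed arbitrarily because $I-U_qV_q$ is nonsingular. Since $P$ is monic, the solutions $(y_{1-k},\dots,y_{q+\ell})$ form a space of dimension $nm$. The map from this space onto the pairs $(f,g)$ is therefore injective, which means that $Y_0T_0=0$ only for $Y_0=0$. \qed

Equation (\ref{block}) gives $Y_0=\sum_{j\ne0}Y_jF_j$. Consequently, \emph{$YF_j$ is the block $Y_0$ in (\ref{sol}) for the boundary values obtained by setting $Y_j=Y$ and $Y_h=0$ for $h\neq0,j$.}

\section{Higher powers of the companion matrix}

The following theorem answers the question posed in the introduction.

\begin{theorem}\label{main}
Let $P$ be a monic matrix polynomial with $r<R$.
\newline{\bf (a)} For every $q\geq1$, we have $\pi_q\geq2\sqrt\kappa/(1+\kappa)$ if $\kappa\le1$, and $\pi_q\geq1$ if $1\le\kappa\le\infty$.
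\newline{\bf (b)} If $\kappa<\infty$, then $\lim_{q\to\infty}\pi_q=\lim_{q\to\infty}\pi_q(x)=2\sqrt\kappa$ for every $x\in(r,R)$.
\end{theorem}
\prf
{\bf (a)} We may assume that $\kappa>0$ and that $T_0$ is nonsingular. Since $\pi_q(x)\geq1$ for $x\notin(r,R)$, it suffices, after scaling, to bound $\pi_q(1)$ when $r<1<R$.

Choose an eigenvalue $\nu$ of $\Pi_{11}$ with $|1-1/\nu|=\kappa$, taking $\nu=0$ if $\kappa=\infty$. Let $\xi\Pi_{11}=\nu\xi$ with $\xi\neq0$. Since $\nu\neq1$, there is a number $\theta$ with $\theta^2=\nu/(\nu-1)$, and $|\theta|=\kappa^{-1/2}$. Write $(\xi,0)\Pi=(\nu\xi,\eta)$. This is the state of a forward solution $y^+$, while $(\xi,0)(\Pi-I)=((\nu-1)\xi,\eta)$ is the state of a backward solution $y^-$.

Cut the integers between $0$ and $1$. We claim that there is a nonzero square summable sequence $y$ that satisfies every $(E_i)$, once the terms on the other side of the cut from $i$ are multiplied by $\theta$. If $\nu\neq0$, take $y_i=y_i^-$ for $i\le0$ and $y_i=y_i^+/\theta$ for $i\geq1$. This works because $\theta y_i=y_i^-$ for $1\le i\le\ell$ and $\theta y_i=y_i^+/\theta$ for $1-k\le i\le0$. If $\nu=0$, then $\theta=0$. In that case, if $\eta\neq0$, take $y^+$ to the right of the cut and zero to the left. If $\eta=0$, take $y^-$ to the left and zero to the right.

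The cut separates the blocks $Y_h$ with $h<0$ from the others. Fix a vector norm, and put $b_h=\|Y_h\|$ and $\mu=\max\{1,|\theta|\}$. Let $\mu_{h,h'}=\mu$ if exactly one of $h,h'$ is negative, and $\mu_{h,h'}=1$ otherwise. The modified equations (\ref{block}) give $b_h\le\sum_{j\ne0}\|F_j\|\mu_{h,h+j}b_{h+j}$, so that
\begin{equation}\label{quad}
\sum_hb_h^2\le\sum_{j\neq0}\|F_j\|\sum_h\mu_{h,h+j}\,b_hb_{h+j}.
\end{equation}
Fix $j$ and consider the pairs of indices $h,h'$ at distance $|j|$. For a pair that straddles the cut, use $2\mu b_hb_{h'}\le\mu b_h^2+\mu b_{h'}^2$. For any other pair, with $h$ nearer to the cut than $h'$, use $2b_hb_{h'}\le\mu^{-1}b_h^2+\mu b_{h'}^2$. Each index lies in two pairs. It receives the weight $\mu$ from the pair leading towards the cut, and the weight $\mu^{-1}$ from the pair leading away from it. The inner sum in (\ref{quad}) is therefore at most $\frac12(\mu+\mu^{-1})\sum_hb_h^2$. We conclude that $\sum_{j\neq0}\|F_j\|\geq2/(\mu+\mu^{-1})$, which is (a).

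{\bf (b)} Scale so that $x=1$. Then $G_i\to0$ and $H_i\to0$, so Lemma~\ref{bvp}(b) applies for large $q$. Take $q\geq n$, so that $F_j=0$ for $|j|>1$. Let $\Omega$ be the $qm\times nm$ matrix for which $Y\Omega$ consists of the last $k$ terms of the block $Y$, followed by its first $\ell$ terms. Let $(f,g)Z_-$ and $(f,g)Z_+$ be the blocks $Y_0$ in (\ref{sol}) for the boundary values $(f,0)$ and $(0,g)$, respectively. Then $F_{\pm1}=\Omega Z_\pm$.

As $q\to\infty$, we have $\xi\to f$ and $\eta\to g$ in (\ref{sol}), and hence $Y_0\Omega\to(gV_0,fU_0)$. In other words,
\begin{equation}\label{reduced}
Z_-\Omega=\begin{pmatrix}D&\tilde U\\0&0\end{pmatrix}\longrightarrow\begin{pmatrix}0&U_0\\0&0\end{pmatrix},
\qquad
Z_+\Omega=\begin{pmatrix}0&0\\ \tilde V&D'\end{pmatrix}\longrightarrow\begin{pmatrix}0&0\\V_0&0\end{pmatrix},
\end{equation}
where $D,D',\tilde U,\tilde V$ depend on $q$. For every subordinate norm and every $w>0$,
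\begin{equation}\label{lower}
\|F_{-1}\|w^{-1}+\|F_1\|w\geq2\rho(F_{-1}F_1)^{1/2}=2\rho(Z_-\Omega Z_+\Omega)^{1/2}.
\end{equation}
The right-hand side tends to $2\sqrt\kappa$ by Lemma~\ref{bvp}(a). Thus $\liminf\pi_q\geq2\sqrt\kappa$.

For the opposite inequality, let $\sigma>\sqrt\kappa$ and define
\[
W=\begin{pmatrix}0&U_0\\V_0&0\end{pmatrix},\qquad \NN(v)^2=\sum_{j\geq0}\sigma^{-2j}\|vW^j\|_2^2\quad(v\in\CC^{nm}).
\]
The series converges because $\rho(W)=\sqrt\kappa$. This is the usual Lyapunov norm, and $\NN(vW)\le\sigma\NN(v)$. Each power of $W$ preserves or interchanges the two coordinate subspaces, so $\NN(f,g)^2=\NN(f,0)^2+\NN(0,g)^2$. The limits in (\ref{reduced}) send $(f,g)$ to $(f,0)W$ and to $(0,g)W$, and therefore have induced norms at most $\sigma$. It follows that the induced norms satisfy $\NN(Z_\pm\Omega)\le\sigma+o(1)$.

For fixed $q$, give $\CC^{qm}$ the norm $\|Y\|^2=\NN(Y\Omega)^2+\varepsilon\|Y\|_2^2$. Then
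\[
\|YF_{\pm1}\|^2=\NN(Y\Omega Z_\pm\Omega)^2+\varepsilon\|Y\Omega Z_\pm\|_2^2\le\left(\NN(Z_\pm\Omega)^2+O(\varepsilon)\right)\|Y\|^2 .
\]
Letting $\varepsilon\to0$ gives
\begin{equation}\label{upper}
\pi_q(1)\le\NN(Z_-\Omega)+\NN(Z_+\Omega).
\end{equation}
Hence $\limsup\pi_q(1)\le2\sigma$ for every $\sigma>\sqrt\kappa$. Since $\pi_q\le\pi_q(1)$, this proves (b). \qed

Since $2\sqrt\kappa/(1+\kappa)$ increases on $[0,1]$ and equals $4/5$ at $\kappa=1/4$, we obtain the following.

\begin{corollary}\label{tri}
Let $P$ be a monic matrix polynomial with $r<R$. The gap is detected by all sufficiently high powers if $\kappa<1/4$, by at most finitely many if $\kappa>1/4$, and by none if $\kappa\geq1$. If $\pi_q<4/5$ for a single $q$, then all sufficiently high powers detect it.
\end{corollary}

\noindent{\bf Remarks.}
{\bf (1)} The norms constructed in the proof come from inner products. The limit in (b) is therefore also reached with the spectral norm, after a similarity transformation.
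\newline{\bf (2)} If $\kappa<1/4$, any compact subinterval of $(r,R)$ can be certified by applying Theorem~\ref{pellet} to a high power at its two endpoints, with a different norm at each. A single norm does much less when $\kappa>0$. If it works on $(x_1,x_2)$ for a large $q$, then $x_1^q\geq\|F_{-1}\|$ and $x_2^{-q}\geq\|F_1\|$, so that $(x_2/x_1)^q\le1/\rho(F_{-1}F_1)\to1/\kappa$. The ratio $x_2/x_1$ thus tends to one.
\newline{\bf (3)} For $m\geq2$, $\kappa$ can be infinite however wide the gap is. For $P(z)=\operatorname{diag}(z^2-r^2,z^2-R^2)$ and $k=1$, we have $\Pi_{11}=\operatorname{diag}(1,0)$.

\medskip
The obstruction comes from the blocks $\tilde U$ and $\tilde V$ in (\ref{reduced}), which need not tend to zero. They can be moved into the middle coefficient without changing the determinant. The four blocks in the next theorem are familiar from doubling algorithms for Riccati equations (\cite{BIM}).

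\begin{theorem}\label{repair}
Let $P$ be monic with $r<R$ and $\kappa<\infty$, and partition $C^q=(M_{ij})_{i,j=1}^2$ with $M_{11}$ of size $km\times km$. For all large $q$, $M_{22}$ is nonsingular, and the determinant of
\[
\hat Q_q(w)=\begin{pmatrix}0&0\\0&-M_{22}^{-1}\end{pmatrix}w^2
+\begin{pmatrix}I&M_{12}M_{22}^{-1}\\-M_{22}^{-1}M_{21}&I\end{pmatrix}w
+\begin{pmatrix}M_{12}M_{22}^{-1}M_{21}-M_{11}&0\\0&0\end{pmatrix}
\]
is a nonzero constant times $w^{\ell m}\prod_i(w-\lambda_i^q)$. For any fixed subordinate norm and any $x\in(r,R)$, $\hat Q_q$ satisfies (\ref{pineq}) with $d=1$ at the point $x^q$ for all large $q$.
\end{theorem}
\prf
Scaling by $x$ replaces $\hat Q_q(w)$ by $x^{-q}\Delta_n\hat Q_q(x^qw)\Delta_n^{-1}$. Since $\Delta_n$ does not depend on $q$, we may take $x=1$. For the solution (\ref{sol}), write $Y_0\Omega=(f',g')=(fD+g\tilde V,\,f\tilde U+gD')$. The recurrence gives $(f',g)=(f,g')C^q$ for all $f$ and $g$. Taking $f=0$ shows that $M_{22}$ is nonsingular, and solving for $f'$ and $g'$ yields
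\[
D=M_{11}-M_{12}M_{22}^{-1}M_{21},\quad \tilde U=-M_{12}M_{22}^{-1},\quad \tilde V=M_{22}^{-1}M_{21},\quad D'=M_{22}^{-1}.
\]
By (\ref{reduced}), the outer coefficients of $\hat Q_q$ tend to zero. The middle one tends to $I-W$, which is nonsingular by Lemma~\ref{bvp}(a). This gives (\ref{pineq}). The claim about the determinant follows from
\[
\hat Q_q(w)=\begin{pmatrix}I&-M_{12}M_{22}^{-1}\\0&wM_{22}^{-1}\end{pmatrix}(wI-C^q)\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
\qed

\noindent\underline{\bf Example 1}
\medskip

\noindent Let $p(z)=(z-\alpha)(z-\beta)$ and $\zeta=\alpha/\beta$, with $0<|\zeta|<1$. Then $\Pi_{11}=1/(1-\zeta)$ and $\kappa=|\zeta|$. The solution with $y_0=1$ and $y_{q+1}=0$ is $y_i=\alpha^i(1-\zeta^{q+1-i})/(1-\zeta^{q+1})$. The one with the opposite boundary values is its mirror image, with $\beta^{-i}$ in place of $\alpha^i$. Scale so that $|\alpha\beta|=1$. We find
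\[
\pi_q=\frac{2\max\left\{\kappa^{1/2}|1-\zeta^q|,\ \kappa^{q/2}|1-\zeta|\right\}}{|1-\zeta^{q+1}|}.
\]
This is immediate for $q=1$. For $q\geq2$, the lower bound follows from (\ref{lower}) and from $\|F_{\pm1}\|\geq\rho(F_{\pm1})=|D|$. The upper bound follows from (\ref{upper}), which is valid for any norm $\NN$, by taking the maximum norm.

For $\zeta>0$ and $q=1$, equality holds in Theorem~\ref{main}(a). The constants $1$ and $4/5$ in Corollary~\ref{tri} are therefore best possible. The value $\kappa=1/4$ allows different behaviors: every power succeeds for $\zeta=1/4$, but only the even ones do for $\zeta=-1/4$. Finally, the gap of $(z-1)(z-2)$ is detected only for $q=1$, whereas that of $(z-1)(z+5)$ is detected precisely for $q\geq2$.

\section{Sharp conditions for scalar polynomials}

In this section, $p(z)=z^n+a_{n-1}z^{n-1}+\dots+a_0$ has $a_0\neq0$, and its zeros satisfy $|\alpha_i|\le r<R\le|\beta_j|$. We write $\gamma_j=1/\beta_j$.

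Let $e_b$ and $h_c$ be the elementary and complete symmetric polynomials. The Schur polynomial of the hook partition $(c+1,1^b)$ is
\[
s_{c,b}(u_1,\dots,u_k)=\sum_iu_i\,h_c(u_i,\dots,u_k)\,e_b(u_{i+1},\dots,u_k).
\]
It is homogeneous of degree $b+c+1$ and vanishes for $b\geq k$, and we have $s_{0,b}=e_{b+1}$ and $s_{c,0}=h_{c+1}$. We need the following facts from \cite[Chapter I, Sections 3--5]{Macdonald}. Schur polynomials $s_\lambda$ have nonnegative coefficients. Every minor of the array $(s_{c,b})$ is a Schur polynomial (Giambelli's formula). Finally,
\begin{equation}\label{schur}
h_{c+1}e_{b+1}=s_{c+1,b}+s_{c,b+1},\qquad \prod_{i,j}(1+u_iv_j)=\sum_\lambda s_\lambda(u)s_{\lambda'}(v),
\end{equation}
where $\lambda'$ is the conjugate partition. For nonnegative variables, $h_{c+1}\le e_1h_c$ and $(b+1)e_{b+1}\le e_1e_b$, so that
\begin{equation}\label{decay}
s_{c+1,b}\le e_1s_{c,b},\qquad (b+1)s_{c,b+1}\le e_1s_{c,b}.
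\end{equation}

From now on, the entry $y_{-b}$ of $\xi$ carries the label $b$ $(0\le b<k)$, and the entry $y_{1+c}$ of $\eta$ the label $c$ $(0\le c<\ell)$. The formulas in the next lemma are the classical ones for powers of a companion matrix (see, e.g., \cite{ChenLouck}).

\begin{lemma}\label{hook}
For a scalar polynomial, $\Pi_{11}$ is nonsingular, and
\[
(G_{i+1})_b=(-1)^bs_{i,b}(\alpha),\qquad (H_{i+1})_c=(-1)^cs_{i,c}(\gamma)\qquad(i\geq0).
\]
In particular, $(U_q)_{bc}=(-1)^bs_{q+c,b}(\alpha)$ and $(V_q)_{cb}=(-1)^cs_{q+b,c}(\gamma)$.
\end{lemma}
\prf
The row space of $\Pi$ is annihilated by $\prod_i(C-\alpha_iI)$. Forward solutions therefore satisfy $y_1=\sum_b(-1)^be_{b+1}(\alpha)y_{-b}$ and its shifts, and they are determined by $\xi$. In the same way, backward solutions satisfy $y_0=\sum_c(-1)^ce_{c+1}(\gamma)y_{1+c}$ and its shifts, and they are determined by $\eta$. If $\xi\Pi_{11}=0$, then $(\xi,0)\Pi$ is the state of a forward solution with vanishing first part, so it is zero. Then $(\xi,0)$ is the state of a backward solution, so $\xi=0$.

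The formula for $G_1$ has just been obtained. Applying the formula for $G_{i+1}$ to the shifted solution gives $y_{i+2}=h_{i+1}y_1-\sum_b(-1)^bs_{i,b+1}y_{-b}$, and the first identity in (\ref{schur}) turns this into the formula for $G_{i+2}$. The proof for $H_{i+1}$ is the same. \qed

Thus Theorems~\ref{main}(b) and \ref{repair} apply to all these polynomials. The next theorem shows that the worst case has its inner zeros on one ray and its outer zeros on the opposite ray.

\begin{theorem}\label{worst}
Let $u_i\geq|\alpha_i|$ and $v_j\geq1/|\beta_j|$ satisfy $u_iv_j<1$ for all $i,j$, and let
\[
p^*(z)=\prod_{i=1}^k(z-u_i)\prod_{j=1}^\ell(z+1/v_j)=\sum_ja_j^*z^j .
\]
{\bf (a)} We have $\kappa(p)\le\kappa(p^*)$ and $e_1(u)e_1(v)\le\kappa(p^*)\le\prod_{i,j}(1+u_iv_j)-1$. The last inequality is an equality if $k=1$ or $\ell=1$.
\newline{\bf (b)} If $\pi_1<1$ for $p^*$, then $a_k\neq0$ and $|a_j/a_k|\le|a_j^*/a_k^*|$ for all $j$. Consequently, at every $x$ where $p^*$ satisfies (\ref{pineq}) with $d=k$, so does $p$.
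\end{theorem}
\prf
A bar will denote a matrix from Lemma~\ref{hook} with its signs removed and with $u,v$ in place of $\alpha,\gamma$. The barred matrices are positive, and they dominate the unbarred ones entrywise in modulus. For $p^*$ we have $\alpha=u$ and $\gamma=-v$, so that, with $\Sigma=\operatorname{diag}((-1)^b)$,
\begin{equation}\label{signs}
G_1=\Sigma\bar G_1,\qquad H_1=-\bar H_1,\qquad U_q=\Sigma\bar U_q,\qquad V_q=(-1)^{q+1}\bar V_q\Sigma .
\end{equation}
{\bf (a)} It follows that $\kappa(p)\le\rho(\bar U_0\bar V_0)=\kappa(p^*)$. This spectral radius is at least the diagonal entry $(\bar U_0\bar V_0)_{00}\geq e_1(u)e_1(v)$. By Giambelli's formula, all minors of $\bar U_0$ and $\bar V_0$ are nonnegative, and by the Cauchy--Binet formula the same holds for their product. Such a matrix has real nonnegative eigenvalues (\cite[Chapter 5]{Pinkus}). Therefore
\[
\kappa(p^*)\le\operatorname{tr}(\bar U_0\bar V_0)=\sum_{b,c}s_{c,b}(u)s_{b,c}(v)\le\prod_{i,j}(1+u_iv_j)-1,
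\]
since the sum is the contribution of the hooks to the second identity in (\ref{schur}). If $k=1$ or $\ell=1$, the matrix has rank one and no other nonempty partitions contribute.

{\bf (b)} By Theorem~\ref{main}(a), $\kappa(p^*)<1$. From (\ref{decay}) and part (a),
\[
\rho(\bar U_1\bar V_1)\le e_1(u)e_1(v)\kappa(p^*)\le\kappa(p^*)^2<1 .
\]
Lemma~\ref{bvp}(b) therefore applies to $p$ with $q=1$, and $a_k\neq0$. Comparing (\ref{sol}) for $g=0$ with $(E_1)$ gives the identity of column vectors
\[
\left(-a_{k-1-b}/a_k\right)_{b=0}^{k-1}=\sum_{j\geq0}(U_1V_1)^j\,(G_1-U_1H_1).
\]
The right-hand side is dominated by $\sum_j(\bar U_1\bar V_1)^j(\bar G_1+\bar U_1\bar H_1)$. For $p^*$ it equals $\Sigma$ times this vector, by (\ref{signs}). This proves the claim for $j<k$. For $j>k$, apply it to the monic multiples of $z^np(-1/z)$ and $z^np^*(-1/z)$, for which the roles of $u$ and $v$ are interchanged. \qed

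In particular, the classical theorem detects the gap of every polynomial with given $k,\ell,r,R$ if and only if it detects the gap of $(z-r)^k(z+R)^\ell$.

For the rest of the paper we take $u_i=|\alpha_i|$ and $v_j=1/|\beta_j|$, so that $S=e_1(u)e_1(v)$, and we set
\[
t=\sqrt S,\qquad x_0=\left(e_1(u)/e_1(v)\right)^{1/2}.
\]
After scaling by $x_0$, we have $e_1(u)=e_1(v)=t$. In terms of the Bessel functions $J_j$, define
\[
\Psi(t)=2\sum_{j\geq1}J_j(2t)-J_0(2t)=-1+2t+2t^2-\tfrac23t^3-\tfrac12t^4+\tfrac1{10}t^5+\tfrac1{18}t^6-\cdots.
\]
Its derivative $2J_0(2t)+4J_1(2t)$ is positive on $[0,1/2]$, and its unique root in that interval is $t_1=0.3791\dots$.

\begin{theorem}\label{classical}
{\bf (Sharp converse of Pellet's theorem.)}
If $S\le t_1^2=0.1437\dots$, then $\pi_1(x_0)<1$. For every $\tau>t_1^2$, there is a polynomial with $S=k\ell r/R<\tau$ and $\pi_1>1$.
\end{theorem}
\prf
Consider any Laurent polynomial
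\[
L(z)=\prod_i(1-u_i/z)\prod_j(1+v_jz)=\sum_jl_jz^j
\]
with positive $u_i,v_j$ and $e_1(u),e_1(v)\le1/2$. For $j\geq0$, the terms of the alternating sum $l_j=\sum_i(-1)^ie_i(u)e_{i+j}(v)$ shrink by a factor of at least four at each step. Hence $0\le l_j\le e_j(v)\le2^{-j}/j!$ and $l_0\geq3/4$. The substitution $z\to-1/z$ interchanges $u$ and $v$, so $(-1)^jl_{-j}\geq0$. The quantity $\sum_{j\neq0}|l_j|-|l_0|$ is therefore the value of the \emph{linear} functional
\[
\Phi(L)=\sum_{j\geq1}\left(l_j+(-1)^jl_{-j}\right)-l_0 .
\]
Now replace one $u_i$ by two copies of $u_i/2$. This adds $\frac14u_i^2z^{-2}\tilde L$ to $L$, where $\tilde L=L/(1-u_i/z)=\sum_j\tilde l_jz^j$ is of the same type as $L$. We have
\[
\Phi(z^{-2}\tilde L)=\sum_{j\le0}|\tilde l_j|-\tilde l_1-\tilde l_2+\sum_{j\geq3}\tilde l_j\geq\tfrac34-\tfrac12-\tfrac18>0 .
\]
So the splitting strictly increases $\Phi$. By symmetry, splitting a $v_j$ does too.

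Scale $p$ by $x_0$, and let $L$ be the product corresponding to $p^*$, which is a constant multiple of $z^{-k}p^*(z)$. If all factors are split repeatedly, the products converge, locally uniformly for $z\neq0$, to $e^{t(z-1/z)}=\sum_jJ_j(2t)z^j$. It follows that $\Phi(L)<\Psi(t)\le0$. Thus $p^*$ satisfies (\ref{pineq}) at $x=1$, and so does $p$ by Theorem~\ref{worst}(b).

For the second claim, let $t_1<t<\min\{\sqrt\tau,1/2\}$ and $p(z)=(z-t/k)^k(z+k/t)^k$, for which $S=k\ell r/R=t^2$. Here $|l_j|=|l_{-j}|$, so $\pi_1=\pi_1(1)=1+\Phi(L)/l_0$. As $k\to\infty$, $\Phi(L)$ tends to $\Psi(t)>0$. \qed

\noindent{\bf Remark.} Expanding $\prod_i(1-\alpha_i/z)\prod_j(1-\gamma_jz)-1$ after scaling by $x_0$ shows that the moduli of its coefficients add up to less than $e^{2t}-1$. This elementary estimate gives the weaker sufficient condition $S\le(\ln2)^2/4=0.1201\dots$.

\medskip
The last theorem shows that every power $q\geq2$ has a better constant than the classical theorem. Its bound holds uniformly in $k$ and $\ell$.

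\begin{theorem}\label{uniform}
Let $S\le\ln(5/4)$ and $\sigma=\kappa(p^*)^{1/2}$. Then $t\le\sigma<(e^S-1)^{1/2}\le1/2$, and for every $q\geq2$,
\begin{equation}\label{bound}
\pi_q(x_0)\le\frac{2\sigma}{1-t^q\sigma}\sum_{j\geq0}\frac{t^{jq}}{(jq)!}.
\end{equation}
Consequently, every power $q\geq2$ detects the gap if $S\le1/6$, and every power $q\geq3$ does if $S\le1/5$. For each $\tau<\ln(5/4)$ there is a $q_0$, depending only on $\tau$, such that every power $q\geq q_0$ detects the gap if $S\le\tau$. On the other hand, for each $\tau>\ln(5/4)$ there is a polynomial with $S=k\ell r/R=\tau$ whose gap is detected by at most finitely many powers.
\end{theorem}
\prf
The bounds on $\sigma$ follow from Theorem~\ref{worst}(a). Scale by $x_0$. By Perron's theorem, there are positive column vectors $\phi=(\phi_b)_{b<k}$ and $\psi=(\psi_c)_{c<\ell}$ with $\bar U_0\psi=\sigma\phi$ and $\bar V_0\phi=\sigma\psi$. Extend both by zeros. Then
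\[
\sigma\phi_b=\sum_cs_{c,b}(u)\psi_c,\qquad \sigma\psi_c=\sum_bs_{b,c}(v)\phi_b
\]
for all $b,c\geq0$. From (\ref{decay}) and $s_{0,0}=t$ we obtain
\begin{equation}\label{weights}
\phi_{b+j}\le\frac{t^j}{j!}\,\phi_b,\qquad t\phi_0\le\sigma\psi_0,
\end{equation}
and the same inequalities with $\phi$ and $\psi$ interchanged. Write $|\xi|_\phi=\sum_b|\xi_b|\phi_b$ and $|\eta|_\psi=\sum_c|\eta_c|\psi_c$. For $Y=(y_1,\dots,y_q)$, define the seminorms
\[
\NN_1(Y)=\sum_{c=0}^{q-1}|y_{1+c}|\psi_c,\qquad \NN_2(Y)=\sum_{b=0}^{q-1}|y_{q-b}|\phi_b,\qquad \NN=\max\{\NN_1,\NN_2\}.
\]

We first show that $X=(\xi G_1,\dots,\xi G_q)$ satisfies $\NN(X)\le\sigma|\xi|_\phi$. Let $\omega_c=\sum_b|\xi_b|s_{c,b}(u)$, so that $|\xi G_{c+1}|\le\omega_c\le t^c\omega_0$. Then $\NN_1(X)\le\sum_{c\geq0}\omega_c\psi_c=\sigma|\xi|_\phi$. By (\ref{weights}),
\[
\NN_2(X)\le\sum_{c=0}^{q-1}\omega_c\phi_{q-1-c}\le qt^{q-1}\omega_0\phi_0\le qt^{q-2}\sigma\,\omega_0\psi_0\le\omega_0\psi_0\le\sigma|\xi|_\phi,
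\]
because $qt^{q-2}\sigma\le q2^{1-q}\le1$. By symmetry, $\NN(\eta H_q,\dots,\eta H_1)\le\sigma|\eta|_\psi$.

Next, let $\delta=t^q\sigma<1$. By (\ref{decay}), $|\xi U_q|_\psi\le\delta|\xi|_\phi$ and $|\eta V_q|_\phi\le\delta|\eta|_\psi$, so Lemma~\ref{bvp}(b) applies. For $g=0$, (\ref{sol}) gives $|\eta|_\psi\le\delta|\xi|_\phi$ and $|\xi|_\phi\le|f|_\phi/(1-\delta^2)$. Therefore
\[
\NN(Y_0)\le\sigma(1+\delta)|\xi|_\phi\le\frac{\sigma}{1-\delta}\,|f|_\phi .
\]
For $j\geq0$, the boundary values that produce $YF_{-j-1}$ have $g=0$ and
\[
|f|_\phi=\sum_{b=0}^{q-1}|y_{q-b}|\phi_{jq+b}\le\frac{t^{jq}}{(jq)!}\,\NN(Y).
\]
Together with the symmetric estimate on the other side, this gives
\[
\NN\left(YF_{\pm(j+1)}\right)\le\frac{\sigma}{1-\delta}\,\frac{t^{jq}}{(jq)!}\,\NN(Y).
\]
Since $|\cdot|_\phi$ and $|\cdot|_\psi$ are norms on the boundary values, $\|YF_{\pm(j+1)}\|_2$ is also bounded by a constant times $\NN(Y)$. Using the norm $\NN(Y)+\varepsilon\|Y\|_2$, summing over the finitely many nonzero coefficients, and letting $\varepsilon\to0$ proves (\ref{bound}).

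The right-hand side of (\ref{bound}) increases with $t$ and $\sigma$ and decreases with $q$. Replace $\sigma$ by $(e^S-1)^{1/2}$. For $S=1/6$ and $q=2$ its value is $0.994\dots$, and for $S=1/5$ and $q=3$ it is $0.997\dots$. For $S=\tau<\ln(5/4)$, it tends to $2(e^\tau-1)^{1/2}<1$ as $q\to\infty$.

Finally, let $\tau>\ln(5/4)$ and $p(z)=(z-1)^k(z+k/\tau)$ with $k>\tau$. Then $S=k\ell r/R=\tau$, and Theorem~\ref{worst}(a) gives $\kappa=(1+\tau/k)^k-1$. This exceeds $1/4$ for large $k$, and Corollary~\ref{tri} applies. \qed

\noindent\underline{\bf Example 2}
\medskip

\noindent Let $p(z)=(z-1)^k(z+R)$ with $R>1$, so that $\kappa=(1+1/R)^k-1$. By Corollary~\ref{tri}, all high powers detect the gap if $R>1/((5/4)^{1/k}-1)$, at most finitely many do if the reverse strict inequality holds, and none does if $R\le1/(2^{1/k}-1)$. The last case includes $R=k$ for every $k\geq2$. Thus $(z-1)^k(z+k)$ has a gap of ratio $k$ that Theorem~\ref{pellet} misses for every $Q_q$ and every subordinate norm. For large $q$, the rearranged polynomial $\hat Q_q$ of Theorem~\ref{repair} finds it in any fixed subordinate norm.

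\end{document}
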